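\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sm}{\mathcal{X}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\re}{\operatorname{Re}}

\title{Fast and exact simulation of nondegenerate space-time Gaussian random fields of Gneiting type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
The spectral and substitution algorithms for Gneiting-type covariances add up random cosine waves. They reproduce the covariance, but their output is jointly Gaussian only in the limit. We give an algorithm whose output has exactly the target Gaussian distribution, given a positive lower bound for the smallest eigenvalue of the covariance matrix. In exact real arithmetic, its expected cost is nearly linear in the number of locations in two situations: the original Gneiting class at arbitrary space-time locations, and the extended class, with any variogram, at arbitrary sites observed at the same regularly spaced instants. The overhead is polylogarithmic in the number of locations, the spread of their coordinates and the inverse of the eigenvalue bound. Such bounds are established for standard models. For an arbitrary variogram at arbitrary instants, we show that a quadratic cost is unavoidable if the variogram is known only through its values.

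\bigskip
\noindent\emph{Keywords:} exact simulation; nonseparable covariance; spectral factorization; Gaussian random field.

\section{Introduction}

Weather generators and uncertainty analyses need many realizations of a space-time Gaussian random field, often at scattered stations and over long periods. The covariance is frequently taken from the nonseparable class of Gneiting (2002), or from its extension by Zastavnyi and Porcu (2011). This paper asks how much it costs to obtain a realization with exactly the right distribution.

Let $C(h,u)$ be a stationary covariance on $\R^k\times\R$, and let $(x_i,t_i)$, $1\le i\le n$, be $n\ge2$ distinct locations. The $x_i$ are called sites and the $t_i$ instants. Put
\[
\Sigma=\bigl(C(x_i-x_j,t_i-t_j)\bigr)_{1\le i,j\le n}.
\]
A simulation is \emph{exact} if its output has the distribution $\cN(0,\Sigma)$. The Cholesky method is exact and costs $O(n^3)$. Circulant embedding (Wood and Chan, 1994) is exact and fast, but needs a regular grid and a nonnegative embedding.

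Allard et al.\ (2020) showed that every Gneiting-type covariance is that of one random cosine wave, and simulated by adding $p$ independent waves, at a cost proportional to $np$. Their construction has been extended to multivariate and nonstationary models (Allard et al., 2022, 2025); see also Bevilacqua et al.\ (2025) for spatial models. These methods reach joint normality through the central limit theorem. In fact, if $m$ locations share an instant and $\Sigma$ is invertible, a sum of fewer than $m/(k+2)$ waves is at total variation distance one from the target (Proposition~\ref{prop:waves}).

Other methods come with error bounds. Those of Stephenson et al.\ (2022) have at least quadratic cost. The nearly linear methods of Feischl et al.\ (2018), Sch\"afer et al.\ (2021) and Harbrecht et al.\ (2024) are approximate, and assume that the covariance is smooth off the diagonal or comes from an elliptic operator. A typical Gneiting covariance, however, is singular along both subspaces $h=0$ and $u=0$, and in the extended class it may be nonsmooth at other time lags too. Nor is it in general a positive mixture of the covariances $e^{-r|h|^2-vu^2}$, since it need not decrease with $|u|$ (Kent et al., 2011).

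Our main result, Theorem~\ref{thm:exact}, replaces the matching of two moments by equality of distributions, given a positive lower bound for the spectrum of $\Sigma$. The expected cost is linear up to logarithmic factors for the original class at arbitrary locations, and for the whole extended class at arbitrary sites with common, regularly spaced instants. The method reduces the temporal structure to small matrix-valued spatial covariances. Their spectral densities depend on the single variable $|\omega|^2$, so the matrix Fej\'er--Riesz theorem gives them localized square roots, however badly conditioned they are.

Several ingredients are borrowed. Dyadic frequency bands sampled on lattices go back to Frazier and Jawerth (1985), and multiscale expansions were used for simulation by Elliott and Majda (1994). Schweiger (2022) used scalar polynomial sums of squares to build finite-range white noise representations. The last step is the composition method (Devroye, 1986), with a costly correction made so rarely that it does not affect the mean cost, as G\"obel et al.\ (2024) do for discrete distributions.

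Section~\ref{sec:background} recalls the models and fixes the cost model. Section~\ref{sec:factor} constructs an accurate square root of $\Sigma$, with no assumption on its eigenvalues. Section~\ref{sec:exact} turns it into an exact algorithm and gives examples. Section~\ref{sec:discussion} contains comparisons and lower bounds, and Section~\ref{sec:conclusions} concludes. The longer proofs are in the appendices.

\section{Theoretical background}\label{sec:background}

\subsection{Gneiting-type covariances and cosine waves}

Let $\varphi(t)=\int e^{-rt}\mu(dr)$, where $\mu$ is a probability measure on $[0,\infty)$, and let $\gamma$ be a variogram on $\R$. The extended Gneiting class consists of the covariances
\begin{equation}\label{eq:C}
C(h,u)=\bigl(1+\gamma(u)\bigr)^{-k/2}\,\varphi\Bigl(\frac{|h|^2}{1+\gamma(u)}\Bigr).
\end{equation}
The original class corresponds to $\gamma(u)=\psi(u^2)-1$, with $\psi$ a continuous Bernstein function and $\psi(0)=1$. If $R\sim\mu$ and $\Omega\sim\cN(0,I_k)$ are independent, a Gaussian integration gives (Allard et al., 2020, Lemma~1)
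\begin{equation}\label{eq:rep}
C(h,u)=\E\bigl[\cos\bigl(\sqrt{2R}\,\langle\Omega,h\rangle\bigr)\,e^{-|\Omega|^2\gamma(u)/2}\bigr].
\end{equation}
The result that we strengthen is the following.

\begin{theorem}[Allard et al., 2020, Theorem 4]\label{thm:source}
Let $U$ and $\Phi$ be uniform on $(0,1)$ and $(0,2\pi)$, and let $W$ have centered Gaussian increments with variogram $\gamma$. If $R,\Omega,U,\Phi,W$ are independent, then
\[
\sqrt{-2\log U}\,\cos\bigl(\sqrt{2R}\,\langle\Omega,x\rangle+|\Omega|W(t)/\sqrt2+\Phi\bigr)
\]
has mean zero and covariance \eqref{eq:C}.
\end{theorem}

Their substitution algorithm returns a normalized sum of $p$ independent copies of this wave. Their spectral algorithm replaces the term in $W$ by a random linear function of $t$.

\subsection{Target locations and cost model}

Let $\Delta\ge2$ be such that all nonzero distances $|x_i-x_j|$ and $|t_i-t_j|$ lie in $[1/\Delta,\Delta]$. We consider three settings, each with a size parameter $N$. In all three, $\varphi$ and the positions of the sites are arbitrary.
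\begin{itemize}
\item[(a)] $C$ is in the original class and the instants are arbitrary. Then $N=n$, and by convention $T=1$.
\item[(b)] $\gamma$ is any variogram, the instants lie in $\{1,\dots,T\}$, and there are $m$ distinct sites. Then $N=mT$, which equals $n$ when every site is used at every instant.
\item[(c)] $\gamma$ is any variogram and there are $T$ distinct, arbitrary instants. Then $N=nT+T^3$.
\end{itemize}

Computations are in exact real arithmetic, as in the usual count for the Cholesky method. One operation is an arithmetic operation, a comparison, an evaluation of an elementary function, of $\varphi$ or of $\gamma$, or a draw of a uniform or normal variable. We write $\poly(L)$ for a quantity bounded by $cL^c$. Unless stated otherwise, the positive constants $c$ and those in $O(\cdot)$ depend on $k$ only, and not on $\varphi$ or $\gamma$. For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the positive semidefinite order.

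\section{Factorization approach}\label{sec:factor}

\begin{theorem}\label{thm:factor}
Let $0<\varepsilon<1/2$. In each of the settings (a), (b), (c), a deterministic algorithm constructs, in $N\poly(\log(N\Delta/\varepsilon))$ operations, a representation of a complex matrix $A$ with $n$ rows such that
\[
\max_{i,j}\,\bigl|(AA^*)_{ij}-\Sigma_{ij}\bigr|\le\varepsilon .
\]
Multiplying a vector by $A$ or $A^*$ obeys the same cost bound. In setting (a), each row of $A$ has $\poly(\log(\Delta/\varepsilon))$ nonzero entries and, for given $\Delta$ and $\varepsilon$, does not depend on the other locations.
\end{theorem}

If $\xi,\xi'$ are independent standard normal vectors, then $\re(A(\xi+i\xi'))$ is Gaussian with covariance $\re(AA^*)$, which is within $\varepsilon$ of $\Sigma$ entrywise. The construction of $A$ has a temporal step and a spatial step, both proven in Appendix~\ref{app:factor}.

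\subsection{Reducing the temporal structure}

A function $\Gamma$ on $\R^k$, with values in the Hermitian $q\times q$ matrices, is called \emph{admissible with mass $B\ge1$} if
\begin{equation}\label{eq:adm}
\Gamma(h)=\int_{[0,\infty)}e^{-r|h|^2}\Lambda(dr)
\end{equation}
for a Hermitian matrix measure $\Lambda$ of total variation at most $B$, and if $h\mapsto v^*\Gamma(h)v$ is a positive semidefinite function for every $v\in\Cx^q$. The measure $\Lambda$ need not be positive.

\begin{proposition}\label{prop:time}
Let $0<\eta<1/2$ and $L=\log(T\Delta/\eta)$. There are admissible functions $\Gamma_\beta$, with a common size $q$ and a common mass $e^{\poly(L)}$, and row vectors $a_\beta(t)\in\Cx^q$ with $\sum_\beta|a_\beta(t)|^2\le e^{\poly(L)}$, such that
\begin{equation}\label{eq:time}
\Bigl|C(h,t-t')-\sum_\beta a_\beta(t)\Gamma_\beta(h)a_\beta(t')^*\Bigr|\le\eta
\end{equation}
for all $h\in\R^k$ and all target instants $t,t'$. According to the setting:
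\begin{itemize}
\item[(a)] $q=\poly(L)$. The nonzero vectors $a_\beta(t)$ for a given $t$, and any value $\Gamma_\beta(h)$, are computed in $\poly(L)$ operations.
\item[(b)] $q=O(L)$ and $0\le\beta<M$, where $M=O(TL)$ is a power of two. One has $a_\beta(t)=e^{2\pi i\beta t/M}a_0(t)$. All vectors $a_0(t)$, and all matrices $\Gamma_\beta(h)$ for a given $h$, are computed in $T\poly(L)$ operations.
\item[(c)] There is one index $\beta$, $q=T$, and $a_\beta(t)$ is a coordinate vector. A value of $\Gamma_\beta$ costs $O(T^2)$.
\end{itemize}
\end{proposition}

\subsection{Factorizing the spatial structure}

\begin{proposition}\label{prop:space}
Let $\Gamma$ be admissible with size $q$ and mass $B$, let $0<\eta<1/2$, and put $L=\log(qB\Delta/\eta)$. There are matrix functions $H_\nu$ on $\R^k$, with $q$ rows and $q\poly(L)$ columns, of which $\poly(L)$ are nonzero at any point, such that
\[
\Bigl\|\Gamma(x-x')-\sum_\nu H_\nu(x)H_\nu(x')^*\Bigr\|\le\eta
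\quad\text{if $x=x'$ or $1/\Delta\le|x-x'|\le\Delta$.}
\]
Their construction reads $\Gamma$ at $\poly(L)$ points that depend only on $k,q,B,\Delta,\eta$, and takes $q^3\poly(L)$ further operations. Then, for a site $x$ and a row vector $a$, the nonzero rows $aH_\nu(x)$ are listed in $q^2\poly(L)$ operations, or $q\poly(L)$ if $a$ is a coordinate vector.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
Apply Proposition~\ref{prop:time} with $\eta=\varepsilon/2$, and let $B'\ge1$ be its bound for $\sum_\beta|a_\beta(t)|^2$. Apply Proposition~\ref{prop:space} to each $\Gamma_\beta$ that is used, with tolerance $\varepsilon/(2B')$, and call the resulting functions $H_{\beta,\nu}$. Row $i$ of $A$ is the concatenation over $(\beta,\nu)$ of the rows
\[
a_\beta(t_i)H_{\beta,\nu}(x_i).
\]
By \eqref{eq:time} and the Cauchy--Schwarz inequality,
\[
\bigl|(AA^*)_{ij}-\Sigma_{ij}\bigr|\le\frac\varepsilon2+\frac{\varepsilon}{2B'}\sum_\beta|a_\beta(t_i)|\,|a_\beta(t_j)|\le\varepsilon .
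\]
In both propositions, $L=\poly(\log(T\Delta/\varepsilon))$. Only the labels $(\beta,\nu)$ that occur are kept. They are matched between locations by sorting, which costs a logarithmic factor.

In setting (a), each row is computed in $\poly(L)$ operations. In setting (c), the construction costs $T^3\poly(L)$ and each row costs $T\poly(L)$.

In setting (b), all the $\Gamma_\beta$ are read at the same points, so the $M$ constructions cost $T\poly(L)$ in total. Store the nonzero $H_{\beta,\nu}(x)$ for the $m$ sites. To apply $A$ to a vector $(\xi_{\beta,\nu})$, compute $V_\beta(x)=\sum_\nu H_{\beta,\nu}(x)\xi_{\beta,\nu}$, and then $a_0(t)\sum_\beta e^{2\pi i\beta t/M}V_\beta(x)$ with $q$ fast Fourier transforms per site. This costs $mT\poly(L)$. The adjoint steps in reverse order apply $A^*$.
\end{proof}

\section{Exact simulation}\label{sec:exact}

\subsection{Simulation algorithm}

After a slight shrinkage, the Gaussian distribution obtained from Theorem~\ref{thm:factor} is a component of the target distribution, with weight $1-n^{-2}$. Algorithm~\ref{alg:exact} samples the remaining component by rejection. It denotes by $g$ and $g_0$ the densities of $\cN(0,\Sigma)$ and $\cN(0,\Sigma_0)$.

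\begin{algorithm}[htb]
\caption{Exact simulation with a Gneiting-type covariance}\label{alg:exact}
\begin{algorithmic}[1]
\REQUIRE $\varphi$, $\gamma$, the locations, $\Delta$, and $\lambda\in(0,1]$ with $\Sigma\succeq\lambda I$
\STATE Put $\delta=1/(8n^3)$ and construct $A$ with $\varepsilon=\lambda\delta/n$;
\STATE With probability $1-n^{-2}$, return $\sqrt{1-\delta}\,\re(A(\xi+i\xi'))$ and stop;
\STATE Form $\Sigma$, $\Sigma_0=(1-\delta)\re(AA^*)$ and their Cholesky factors;
\REPEAT
\STATE Simulate $Y\sim\cN\bigl(0,(1-\frac1{2n})^{-1}\Sigma\bigr)$ and $U$ uniform on $(0,1)$;
\UNTIL{$Un^{-2}\exp\bigl(Y^\top\Sigma^{-1}Y/(4n)\bigr)\le1-(1-n^{-2})g_0(Y)/g(Y)$;}
\STATE Return $Y$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exact}
Let $C$ be given by \eqref{eq:C}, and let $\lambda\in(0,1]$ be a known number with $\Sigma\succeq\lambda I$. In each of the settings (a), (b), (c), the output of Algorithm~\ref{alg:exact} has exactly the distribution $\cN(0,\Sigma)$, and the expected number of operations, preprocessing included, is
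\[
N\poly\bigl(\log(N\Delta/\lambda)\bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:exact}.

\subsection{Bounding the smallest eigenvalue}

Only $\log(1/\lambda)$ enters the cost, so crude bounds suffice. A continuous variogram can be written $\gamma(u)=bu^2+\int(1-\cos ux)\,\sm(dx)$, with $b\ge0$ and a symmetric spectral measure $\sm$. The next result is also proven in Appendix~\ref{app:exact}, by the classical method of Ingham (1936); see Bachoc and Furrer (2016) for a related statement.

\begin{proposition}\label{prop:eig}
Let $\gamma$ be continuous, and let the locations be at mutual distances at least $\varrho\in(0,1]$ in $\R^{k+1}$.
\begin{enumerate}
\item[(i)] If $\varphi$ is not constant and $\sm$ has a nonzero absolutely continuous part, then $\Sigma\succeq\lambda I$ for some $\lambda>0$ depending only on $C$ and $\varrho$.
\item[(ii)] Suppose that, for some $a>1$ and $x_0\ge1$, one has $\mu([x,\infty))\ge x^{-a}$ for $x\ge x_0$ and $\sm(dx)\ge|x|^{-a}dx$ on $\{|x|\ge x_0\}$. Then $\Sigma\succeq\lambda_0\varrho^{3a}I$ for some $\lambda_0>0$ depending only on $C$, $a$ and $x_0$.
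\end{enumerate}
\end{proposition}

One can always take $\varrho=1/\Delta$. For a fixed model satisfying (ii), the expected cost is therefore $N\poly(\log(N\Delta))$ at \emph{any} distinct locations, up to a factor depending on the model. Under (i), the same holds when the minimum spacing is fixed.

\subsection{Illustrations}

The models below are fixed, and the costs hold up to factors depending on them.

\subsubsection{First example}
Allard et al.\ (2020) illustrate their spectral algorithm with $\varphi(t)=e^{-rt}$ and with variograms proportional to $|u|$, $\log(1+u^2/a^2)$ and $(1+|u|)^{1/2}-1$. These models are in the original class and satisfy (i). At any $n$ locations with a fixed minimum spacing, they are simulated exactly in $n\poly(\log(n\Delta))$ expected operations.

\subsubsection{Second example}
Let $\varphi(|h|^2)$ be a Mat\'ern correlation, or $\exp(-r|h|^\kappa)$ with $0<\kappa<2$. Then $\mu$ is an inverse gamma or a positive stable law, and has a power tail. Let $\gamma(u)=(1+b|u|^\alpha)^\beta-1$ with $b>0$, $0<\alpha<2$ and $0<\beta\le1$. The density of $\sm$ is a multiple of $|x|^{-1-\alpha}$ if $\beta=1$, and a mixture of symmetric $\alpha$-stable densities otherwise. Hence (ii) holds, and the expected cost is $n\poly(\log(n\Delta))$ at any $n$ distinct locations, including clustered ones.

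\subsubsection{Third example}
Keep $\varphi$ as in the second example and take $\gamma(u)=|u|+2(1-\cos u)$. This variogram is not monotone, so the model is outside the original class. Since $\sm(dx)\ge dx/(\pi x^2)$, (ii) holds. At $m$ arbitrary sites and $T$ consecutive dates, the expected cost is $mT\poly(\log(mT\Delta))$.

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with sums of cosine waves}

\begin{proposition}\label{prop:waves}
Suppose that $\Sigma$ is invertible and that $m$ locations share an instant. If $(k+2)p<m$, the output of the spectral or substitution algorithm with $p$ waves is singular with respect to $\cN(0,\Sigma)$.
\end{proposition}

\begin{proof}
At that instant, the output has the form $\sum_{j\le p}b_j\cos(\langle\omega_j,x\rangle+\phi_j)$. Its values at the $m$ sites lie in the image of a smooth map from $\R^{(k+2)p}$ to $\R^m$, which is a Lebesgue null set.
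\end{proof}

For $m$ sites at $T$ regular instants, a total variation error below one thus requires at least $nm/(k+2)$ cosine evaluations from these algorithms, whereas Theorem~\ref{thm:exact} has $N=n$. In setting (c), some instant carries at least $n/T$ locations. The substitution algorithm with a Cholesky simulation of $W$ then costs at least a multiple of $n^2/T+T^3$. Since $2nT\le n^2/T+T^3$, Theorem~\ref{thm:exact} is no more costly even in that setting, up to its logarithmic factors.

\subsection{Arbitrary variograms at arbitrary instants}

Settings (a) and (b) restrict either the variogram or the instants. Some restriction is necessary for a nearly linear cost.

\begin{proposition}
Take $x_i=0$ and $t_i=i+ni^2$ for $1\le i\le n$. Suppose that an algorithm knows $\gamma$ only through evaluations, and is exact for every continuous variogram with $\Sigma\succeq I/6$. Then, for one such variogram, it makes at least $cn^2$ evaluations on average.
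\end{proposition}

\begin{proof}
Put $w(u)=\max(1-2|u|,0)$ and $\gamma_0=1-w$. The differences $d=t_i-t_j$, $i>j$, are distinct integers, since $d$ determines $i-j$ modulo $n$ and then $i+j$. For each $d$, put
\[
\gamma_d(u)=\gamma_0(u)-\tfrac12\bigl(w(u-d)+w(u+d)\bigr).
\]
This is a variogram, because $\gamma_d(0)=0$ and $1-\gamma_d$ has the Fourier transform $\widehat w(\tau)(1+\cos d\tau)\ge0$. Under $\gamma_0$, all off-diagonal entries of $\Sigma$ equal $2^{-k/2}$. Under $\gamma_d$, one symmetric pair of entries becomes $(2/3)^{k/2}$. In both cases $\Sigma\succeq(1-(2/3)^{k/2})I\succeq I/6$. The corresponding bivariate marginals show that the two targets are at total variation distance at least $c$.

Run the algorithm on $\gamma_0$ and $\gamma_d$ with the same random numbers. The outputs agree unless the first run evaluates $\gamma_0$ at some $u$ with $\bigl||u|-d\bigr|<1/2$. This event must therefore have probability at least $c$. These $n(n-1)/2$ sets of lags are disjoint, which proves the claim.
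\end{proof}

\section{Conclusions and Perspectives}\label{sec:conclusions}

Given a positive lower bound for the spectrum of $\Sigma$, a Gneiting-type Gaussian field can be simulated exactly from evaluations of $\varphi$ and $\gamma$ alone. The expected cost is linear up to logarithmic factors for the original class at arbitrary locations, and for the extended class at arbitrary sites with common regular instants. Without the eigenvalue bound, Theorem~\ref{thm:factor} still gives a Gaussian output with covariance error $\varepsilon$, at a cost polylogarithmic in $1/\varepsilon$.

These are complexity results. The logarithmic exponents given by the proofs are large, and we make no claim about running times or floating-point behavior at practical sizes. Reducing the exponents is a natural next step. We also do not know whether the dependence on $\lambda$ can be removed, which matters for analytic covariances at densely packed locations.

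\appendix

\section{Proofs for the factorization approach}\label{app:factor}

\subsection{Smooth cutoffs}

Call a scalar or matrix function $w$ \emph{$K$-regular}, for $K\ge1$, if $\|\partial^\alpha w\|\le K^{|\alpha|+1}(\alpha!)^2$ everywhere, for all multi-indices $\alpha$. Call it \emph{regular} if $K=O(1)$. This is the Gevrey class of order two, which on compact sets is stable under products and under composition with analytic maps (Rodino, 1993, Chapter~1). By the Leibniz rule and Cauchy's estimates, the product of a regular function with a function that is holomorphic and $O(1)$ within complex distance $c/K$ of its support is $O(K)$-regular. We use three standard facts.

\begin{itemize}
\item[(F1)] If $w$ is $K$-regular and supported in $\{|\omega|\le3\}$, then $\widehat w(x)=\int e^{i\langle\omega,x\rangle}w(\omega)d\omega$ is $O\bigl(Ke^{-c\sqrt{|x|/K}}\bigr)$. To see this, integrate by parts $\lfloor c\sqrt{|x|/K}\rfloor$ times along the largest coordinate of $x$. The same bound holds for the Fourier coefficients of a $2\pi$-periodic $K$-regular function.
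\item[(F2)] For such a compactly supported $w$, the Riemann sum for $\widehat w(x)$ with mesh $2\pi/p$ equals $\sum_{y\in\Z^k}\widehat w(x+py)$, by Poisson summation. By (F1), $\widehat w(x)$ is thus obtained within $\delta$ from $\poly(K+|x|+\log(1/\delta))$ values of $w$.
\item[(F3)] If $w$ is regular on $[0,1]$, its interpolant at $q$ Chebyshev nodes has uniform error $O(e^{-c\sqrt q})$. Indeed, the error is at most twice the absolute tail of the Chebyshev series, and (F1) applies to $w((1+\cos\theta)/2)$.
\end{itemize}

Let $b(s)=e^{-1/s}$ for $s>0$ and $b(s)=0$ otherwise, and put
\[
\vartheta(s)=\frac\pi2\,\frac{b(s-1)}{b(s-1)+b(2-s)},\quad
\chi_-=\cos\vartheta,\quad \chi_+=\sin\vartheta,\quad \chi(s)=\chi_+(s)\chi_-(s/2).
\]
These functions are regular. The function $\chi_-$ equals $1$ for $s\le1$ and $0$ for $s\ge2$, and $\chi$ is supported in $[1,4]$. Since $\chi(s)^2=\chi_-(s/2)^2-\chi_-(s)^2$, for every integer $J\ge1$ and every $s\ge0$ we have
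\begin{equation}\label{eq:partition}
\chi_-(2^Js)^2+\sum_{j=-J}^{J-1}\chi(2^{-j}s)^2+\chi_+(2^{-J}s)^2=1,
\end{equation}
and the last term equals $\sum_{j\ge J}\chi(2^{-j}s)^2$.

\subsection{Proof of Proposition~\ref{prop:time}}

By \eqref{eq:C}, each $C(\cdot,u)$ is a mixture of the functions $e^{-r|h|^2}$ with mass at most one. A finite sum $\sum_uB_uC(h,u)$ with Hermitian values therefore has the form \eqref{eq:adm}, with total variation at most $\sum_u\|B_u\|$.

\paragraph{Setting (a).}
Let $V$ be the value at time $|\Omega|^2/2$ of an independent subordinator with Laplace exponent $\psi-1$, and put $\Omega'=\sqrt{2R}\,\Omega$. Then \eqref{eq:rep} becomes
\begin{equation}\label{eq:repa}
C(h,u)=\E\bigl[\cos\langle\Omega',h\rangle\,e^{-Vu^2}\bigr].
\end{equation}
We expand $e^{-v(t-t')^2}$ uniformly in $v\ge0$. Take $J=\lceil c_1L\rceil$, with $c_1$ a large constant. Each index $\beta$ carries a level $j=j(\beta)$ and a function $f_\beta(t,\sigma)$, which is evaluated at $\sigma=2^{-j}v$. There are three kinds of indices:
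\begin{itemize}
\item one index with $j=-J$ and $f_\beta=\chi_-(\sigma)$;
\item for each $\tau\in\R$, an index with $j=J$ and $f_\beta=\chi_+(\sigma)1_{t=\tau}$;
\item for each $-J\le j<J$ and $l\in\Z$, an index with
\[
f_\beta=\chi(\sigma)\Bigl(\frac{4\sigma}{\pi J^2}\Bigr)^{1/4}e^{-2\sigma d^2}\,1_{|d|\le J},\qquad d=2^{j/2}t-l/J .
\]
\end{itemize}
For each $t$, only $O(J^3)$ of the functions $f_\beta(t,\cdot)$ are nonzero.

Fix $j$ in the third family and omit the indicator, which changes the sum below by $O(\chi(\sigma)^2e^{-2J^2})$. With $\bar t=2^{j/2}(t+t')/2$,
\[
\sum_lf_\beta(t,\sigma)f_\beta(t',\sigma)=\chi(\sigma)^2e^{-v(t-t')^2}\cdot\frac1J\sqrt{\frac{4\sigma}\pi}\sum_le^{-4\sigma(\bar t-l/J)^2}.
\]
By Poisson summation, the last factor is $1+O(e^{-\pi^2J^2/16})$ for $1\le\sigma\le4$. Where $\chi_-(2^Jv)\ne0$, we have $1-e^{-v(t-t')^2}\le2^{1-J}\Delta^2$. Where $\chi_+(2^{-J}v)\ne0$ and $t\ne t'$, we have $e^{-v(t-t')^2}\le2^{-J}\Delta^2$. So \eqref{eq:partition} gives
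\begin{equation}\label{eq:gauss}
\Bigl|e^{-v(t-t')^2}-\sum_\beta f_\beta(t,2^{-j}v)f_\beta(t',2^{-j}v)\Bigr|\le\eta/2 .
\end{equation}

The functions $y\mapsto f_\beta(t,-\log y)$ are regular on $[0,1]$, uniformly in $\beta$ and $t$. Indeed, the cutoffs are constant near $y=0$ and $y=1$, and $|e^{-2\sigma d^2}|\le1$ for $\re\sigma>0$. Replace them by their Chebyshev interpolants of degree less than $q=\lceil c_1J^2\rceil$. By (F3), \eqref{eq:gauss} remains true with $\eta$ in place of $\eta/2$.

Let $a_\beta(t)$ be the row of monomial coefficients of the interpolant. These are at most $e^{O(q)}$, because the polynomial is $O(1)$ on $[0,1]$. The interpolant equals $a_\beta(t)p_j(v)$, with the column $p_j(v)=(e^{-l2^{-j}v})_{0\le l<q}$. Define
\[
\Gamma_\beta(h)=\E\bigl[\cos\langle\Omega',h\rangle\,p_j(V)p_j(V)^\top\bigr]
=\Bigl(C\bigl(h,\sqrt{(l+l')2^{-j}}\bigr)\Bigr)_{0\le l,l'<q}.
\]
The first expression gives positive semidefiniteness. The second gives the mass $q^2$ and the cost of evaluation. Finally, put $v=V$ in the interpolated form of \eqref{eq:gauss}, multiply by $\cos\langle\Omega',h\rangle$ and take expectations. By \eqref{eq:repa}, this is \eqref{eq:time}.

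\paragraph{Setting (b).}
We use Taylor expansions around equispaced frequencies, as in the nonuniform Fourier transform of Anderson and Dahleh (1996). By Bochner's theorem on $\R^k\times\Z$, and since $C$ is even in $h$, there is a random pair $(\Omega',z)$ with $|z|=1$ such that
\[
C(h,u)=\E\bigl[\cos\langle\Omega',h\rangle\,z^u\bigr],\qquad u\in\Z .
\]
Take $q=\lceil c_1L\rceil$, a power of two $M\in[qT,2qT)$, and $\zeta=e^{2\pi i/M}$. Put $d(z)=T^{-1}\sum_{l<T}z^l$ and $z_\beta=z\zeta^{-\beta}$. On the unit circle, $|d|^{2q}$ is a trigonometric polynomial of degree less than $M$. Hence $\kappa=\sum_{\beta<M}|d(z_\beta)|^{2q}$ does not depend on $z$, and $\kappa\ge d(1)^{2q}=1$.

For $0\le l<q$, define the entries of a column $p(z)$ and of a row $a_\beta(t)$ by
\[
p_l(z)=d(z)^qT^l(z-1)^l,\qquad a_{\beta,l}(t)=\zeta^{\beta t}\,T^{-l}\binom tl .
\]
Since $T(z-1)d(z)=z^T-1$, we have $|p_l|\le2^q$. Also $|a_{\beta,l}(t)|\le1$. Taylor's formula for the $t$-th power, on the segment from $1$ to $z_\beta$, gives
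\[
\bigl|z^td(z_\beta)^q-a_\beta(t)p(z_\beta)\bigr|\le\frac{|T(z_\beta-1)d(z_\beta)|^q}{q!}\le\frac{2^q}{q!},\qquad 1\le t\le T .
\]
Multiplying the expansions for $t$ and $t'$ and summing over $\beta$,
\[
\Bigl|z^{t-t'}-\kappa^{-1}\sum_\beta a_\beta(t)p(z_\beta)p(z_\beta)^*a_\beta(t')^*\Bigr|\le3M\,\frac{2^q}{q!}\le\eta .
\]
Write $p(z)p(z)^*=\sum_{|u|<M}B_uz^u$, so that $\|B_u\|\le q4^q$. Then \eqref{eq:time} holds with
\[
\Gamma_\beta(h)=\kappa^{-1}\E\bigl[\cos\langle\Omega',h\rangle\,p(z_\beta)p(z_\beta)^*\bigr]
=\kappa^{-1}\sum_{|u|<M}\zeta^{-\beta u}B_u\,C(h,u).
\]
These functions are admissible with mass $2Mq4^q$. The $B_u$, and then all $\Gamma_\beta(h)$ for a given $h$, are obtained with $O(q^2)$ fast Fourier transforms of length $O(M)$.

\paragraph{Setting (c).}
Take $\Gamma(h)=(C(h,t-t'))_{t,t'}$, indexed by the $T$ instants. It is admissible with mass $T^2$, and \eqref{eq:time} holds with no error. \hfill$\Box$

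\subsection{Two computational lemmas}

The first lemma is an effective matrix Fej\'er--Riesz theorem. It combines the Schur complement proof of Dritschel (2004) with cyclic reduction (Bini and Meini, 2009).

\begin{lemma}\label{lem:FR}
Let $P(\theta)=\sum_{|l|\le D}P_le^{il\theta}$ have Hermitian $q\times q$ values, with $D\ge1$ and $0\prec\delta I\preceq P\preceq BI$. In $O((qD)^3\log(2B/\delta))$ operations, one can compute $Q(\theta)=\sum_{l=0}^{2D-1}Q_le^{il\theta}$, of size $q\times qD$, such that $\|QQ^*-P\|\le\delta$ for all $\theta$.
\end{lemma}

\begin{proof}
Put $F=(P_{a-b})_{0\le a,b<D}$ and $E=(P_{D+a-b})_{0\le a,b<D}$, where $P_l=0$ for $|l|>D$. The matrix $\mathcal T_p=(P_{a-b})_{0\le a,b<pD}$ has its spectrum in $[\delta,B]$. It is block tridiagonal, with $p$ diagonal blocks $F$ and subdiagonal blocks $E$. Its Schur complement $X_p$ on the last block satisfies $\delta I\preceq X_p\preceq BI$ and $X_{p+1}=F-EX_p^{-1}E^*$.

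The matrix $X_p^{-1}$ is the last diagonal block of $\mathcal T_p^{-1}=B^{-1}\sum_{j\ge0}(I-\mathcal T_p/B)^j$. By tridiagonality, the terms with $j<p$ give the same last block for $\mathcal T_p$ and $\mathcal T_{p+1}$. Therefore
\[
\|X_p-X_{p+1}\|\le B^2\|X_p^{-1}-X_{p+1}^{-1}\|\le2B^2\delta^{-1}e^{-p\delta/B}\le\delta
\]
for a power of two $p$ with $\log p=O(\log(2B/\delta))$.

To compute $X_p$, eliminate the odd-numbered blocks. This halves the size and preserves the structure, except for a distinct last diagonal block $X$, initially equal to $F$:
\[
(F,E,X)\mapsto\bigl(F-EF^{-1}E^*-E^*F^{-1}E,\ -EF^{-1}E,\ X-EF^{-1}E^*\bigr).
\]
After $\log_2p$ steps, $X=X_p$.

Let $X_p=GG^*$ be the Cholesky factorization, let $v(\theta)=(I,e^{i\theta}I,\dots,e^{i(D-1)\theta}I)$, and put
\[
Q(\theta)=D^{-1/2}v(\theta)\bigl(G+e^{iD\theta}E(G^*)^{-1}\bigr).
\]
Then $DQQ^*=v(F+e^{iD\theta}E+e^{-iD\theta}E^*)v^*+v(X_p-X_{p+1})v^*$. For $0\le l\le D$, the block $P_l$ occurs $D-l$ times in $F$ and $l$ times in $E$, so the first term equals $DP$. The second has norm at most $D\delta$.
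\end{proof}

An admissible function can be written $\Gamma(h)=\int e^{i\langle\omega,h\rangle}F_\Gamma(d\omega)$. The measure $F_\Gamma$ consists of the atom $\Lambda(\{0\})$ at the origin and the density $S(|\omega|^2)$, where
\[
S(s)=\int_{r>0}(4\pi r)^{-k/2}e^{-s/(4r)}\Lambda(dr).
\]
By Bochner's theorem, $F_\Gamma$ is positive semidefinite, so $S(s)\succeq0$ for $s>0$. Maximizing the integrand over $r$ shows that $S$ is holomorphic for $\re s>0$, with
\begin{equation}\label{eq:S}
\|S(s)\|=O\bigl(B(\re s)^{-k/2}\bigr).
\end{equation}

\begin{lemma}\label{lem:quad}
Let $w$ be a scalar, radial, $K$-regular function supported in $\{|\omega|\le3\}$, whose values cost $O(1)$. Let $0<\delta<1$ and $\ell=K+\log(B/\delta)$. Then $\int w\,dF_\Gamma$ can be computed within $\delta$ in $q^2\poly(\ell)$ operations, from the values of $\Gamma$ at $\poly(\ell)$ points that depend only on $k,K,B,\delta$.
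\end{lemma}

\begin{proof}
By Fourier inversion, the integral is a constant multiple of
\[
\int_0^\infty\Gamma(\rho e)\,\widehat w(\rho e)\,\rho^{k-1}d\rho,
\]
where $e$ is a unit vector. By $\|\Gamma\|\le B$ and (F1), the ranges $\rho<\rho_0=c\delta/(BK)$ and $\rho>\poly(\ell)$ contribute at most $\delta/2$. Cut the rest at the points $\rho_{j+1}=\rho_j+\min(\rho_j,1)/4$, which gives $\poly(\ell)$ intervals.

On the complex disk of radius $\min(\rho_j,1)/2$ around the midpoint of such an interval, $\re\rho^2\ge0$ and $|\operatorname{Im}\rho|\le1/2$. By \eqref{eq:adm}, the integrand is holomorphic there and bounded by $B\poly(\ell)$. Its Taylor polynomial of degree $p$ thus has error $4^{-p}B\poly(\ell)$ on the interval. The Clenshaw--Curtis rule with $p+1$ nodes is exact for that polynomial and has positive weights, so $p=O(\ell)$ suffices. The values of $\widehat w$ are obtained from (F2).
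\end{proof}

\subsection{Proof of Proposition~\ref{prop:space}}

Take $J=\lceil\log_2(c_1B\Delta^2/\eta)\rceil$ and $\delta=\eta/(c_1JB)$, with $c_1$ a large constant. Both $J$ and $\log(1/\delta)$ are $O(L)$. For $j\in\Z$, the function $\Gamma(2^{-j/2}\cdot)$ is admissible with mass $B$. Its density $S_j(s)=2^{jk/2}S(2^js)$ therefore satisfies \eqref{eq:S}, and Lemma~\ref{lem:quad} applies at every scale. Multiplying $F_\Gamma$ by \eqref{eq:partition} at $s=|\omega|^2$ gives
\[
\Gamma(h)=\Gamma_-(h)+\sum_{j=-J}^{J-1}G_j(2^{j/2}h)+\Gamma_+(h),
\]
where
\[
G_j(h)=\int e^{i\langle\omega,h\rangle}\chi(|\omega|^2)^2S_j(|\omega|^2)\,d\omega .
\]

\paragraph{Extreme frequencies.}
The spectral measure of $\Gamma_-$ is symmetric and supported in $|\omega|^2\le2^{1-J}$. Hence $\|\Gamma_-(h)-\Gamma_-(0)\|\le2^{-J}B\Delta^2$ for $|h|\le\Delta$. By \eqref{eq:S} and (F1), $\|G_j(h)\|=O(B|h|^{-2})$. Hence $\Gamma_+(h)=\sum_{j\ge J}G_j(2^{j/2}h)$ is $O(2^{-J}B\Delta^2)$ for $|h|\ge1/\Delta$.

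Lemma~\ref{lem:quad}, at the scales $-J$ and $J$, gives Hermitian approximations within $\delta$ of $\Gamma_-(0)$ and of $\Gamma_+(0)=\Gamma(0)-\int\chi_-(2^{-J}|\omega|^2)^2dF_\Gamma$. Add $2\delta I$ to each and take Cholesky factors $R_-$ and $R_+$. Include among the $H_\nu$ the constant function $R_-$ and, for each $y\in\R^k$, the function $R_+1_{x=y}$. They reproduce $\Gamma_-+\Gamma_+$ at the required pairs with error $O(2^{-J}B\Delta^2+\delta)$.

\paragraph{Factorizing one band.}
Fix $j$. The function $\widetilde\chi(s)=\chi_+(2s)\chi_-(s/4)$ equals $1$ on $[1,4]$ and is supported in $[1/2,8]$. Extend $P^0(\theta)=\widetilde\chi(2\theta)S_j(2\theta)$ periodically from $[0,2\pi]$. It is positive semidefinite, and $P^0/B$ is regular by \eqref{eq:S}. By (F1), its Fourier series truncated at some degree $D=O(L^2)$ has error at most $\delta$.

The coefficient of order $l$ is the integral, against the spectral measure of $\Gamma(2^{-j/2}\cdot)$, of a constant multiple of $|\omega|^{2-k}\widetilde\chi(|\omega|^2)e^{-il|\omega|^2/2}$. This function is $O(D)$-regular. Compute the coefficients within $\delta/(2D+1)$ by Lemma~\ref{lem:quad}, take the Hermitian part of the resulting polynomial, and add $3\delta I$. This gives $P$ with $\delta I\preceq P\preceq O(B)I$ and $\|P-P^0\|\le5\delta$. Lemma~\ref{lem:FR} then gives $Q$ with $\|Q_l\|\le\sup\|Q\|=O(\sqrt B)$ and
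\begin{equation}\label{eq:Q}
\|Q(s/2)Q(s/2)^*-S_j(s)\|\le6\delta,\qquad 1\le s\le4 .
\end{equation}

\paragraph{Sampling the band.}
Put $w_l(\omega)=(2\pi)^{-k/2}\chi(|\omega|^2)e^{il|\omega|^2/2}$ and $H(x)=\sum_{l<2D}\widehat w_l(x)Q_l$. The $w_l$ are supported in $[-\pi,\pi]^k$. Parseval's identity on this cube and \eqref{eq:Q} give
\begin{align*}
\sum_{y\in\Z^k}H(x-y)H(x'-y)^*&=\int e^{i\langle\omega,x-x'\rangle}\chi(|\omega|^2)^2\,(QQ^*)(|\omega|^2/2)\,d\omega\\
&=G_j(x-x')+O(\delta).
\end{align*}
In particular, the block row $(H(x-y))_y$ has norm $O(\sqrt B)$.

Each $w_l$ is $O(D)$-regular, so $\|H(x)\|=O\bigl(\sqrt BD^2e^{-c\sqrt{|x|/D}}\bigr)$ by (F1). Define $\widetilde H(x)=0$ for $|x|>\rho$. For $|x|\le\rho$, define $\widetilde H(x)$ by replacing each $\widehat w_l(x)$ with its approximation from (F2). With a suitable $\rho=O(DL^2)$ and precision $e^{-O(L)}$,
\[
\sum_{y\in\Z^k}\|H(x-y)-\widetilde H(x-y)\|^2\le\delta^2\qquad\text{for all }x .
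\]
Replacing $H$ by $\widetilde H$ thus changes the Parseval sum by $O(\sqrt B\,\delta)$. The remaining functions $H_\nu$ are $x\mapsto\widetilde H(2^{j/2}x-y)$, for $-J\le j<J$ and $y\in\Z^k$, with $\widetilde H$ depending on $j$.

\paragraph{Error and cost.}
The total error is $O(2^{-J}B\Delta^2+J\sqrt B\,\delta)=O(\eta/c_1)$, which is at most $\eta$ for $c_1$ large. At any point, $O(J\rho^k)=\poly(L)$ functions are nonzero. Taking one site as the origin, their labels at any site are found by bisection in $\poly(L)$ operations. The construction makes $\poly(L)$ calls to Lemmas~\ref{lem:FR} and~\ref{lem:quad}. A row $aH_\nu(x)$ is either $aR_\pm$ or a combination of the $2D$ rows $aQ_l$, which gives the stated evaluation costs. \hfill$\Box$

\section{Proofs for exact simulation}\label{app:exact}

\subsection{Proof of Theorem~\ref{thm:exact}}

Put $p=n^{-2}$, so that $\delta=p/(8n)$, and let $D(y)=y^\top\Sigma^{-1}y$. From $\|\re(AA^*)-\Sigma\|\le n\varepsilon=\lambda\delta$ we get
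\[
(1-\delta)^2\Sigma\preceq\Sigma_0\preceq\Sigma,\qquad
0\preceq\Sigma_0^{-1}-\Sigma^{-1}\preceq4\delta\,\Sigma^{-1}.
\]
The formula for the Gaussian density then gives
\[
1-\frac{pD(y)}{4n}\le e^{-2\delta D(y)}\le\frac{g_0(y)}{g(y)}\le(1-\delta)^{-n}\le\frac1{1-p}.
\]
So $g_1=(g-(1-p)g_0)/p$ is a probability density, and $g_1\le(1+D/(4n))\,g\le e^{D/(4n)}g$.

The proposal $Y$ has density $(1-\frac1{2n})^{n/2}e^{D/(4n)}g$, and it is accepted with probability $g_1/(e^{D/(4n)}g)$. The accepted vector therefore has density $g_1$, and each trial succeeds with probability $(1-\frac1{2n})^{n/2}\ge3/4$. Line 2 returns a vector with density $g_0$. Hence the output has density $(1-p)g_0+pg_1=g$.

Let $\mathcal W\ge n$ be the cost bound of Theorem~\ref{thm:factor} for $\varepsilon=\lambda/(8n^4)$. Lines 1 and 2 cost $O(\mathcal W)$. The matrix $AA^*$ is formed by applying $A^*$ and $A$ to $n$ coordinate vectors, so lines 3 to 7 have expected cost $O(n\mathcal W+n^3)$. They are reached with probability $n^{-2}$, and the total expected cost is $O(\mathcal W)$. \hfill$\Box$

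\subsection{Proof of Proposition~\ref{prop:eig}}

For $v\in\R^n$, put $Y(\omega,\tau)=|\sum_jv_je^{i\langle\omega,x_j\rangle+i\tau t_j}|^2$. Then $v^\top\Sigma v$ is the integral of $Y$ against the spectral measure of $C$. There is $K=O(1)$ such that every cube $\mathcal Q\subset\R^{k+1}$ with side $\ell\ge K/\varrho$ satisfies
\begin{equation}\label{eq:ingham}
\int_{\mathcal Q}Y\ge c\,\ell^{k+1}|v|^2 .
\end{equation}
Indeed, fix a smooth nonzero $w$ with $0\le w\le1$, supported in the unit cube, and integrate $Y$ against $w$ transported to $\mathcal Q$. The resulting quadratic form has diagonal entries $\ell^{k+1}\widehat w(0)$ and off-diagonal entries of modulus $\ell^{k+1}|\widehat w(\ell(x_i-x_j,t_i-t_j))|$. By separation and the rapid decay of $\widehat w$, the off-diagonal row sums are at most half the diagonal when $K$ is large.

From here on, constants may depend on the model. Let $P_s$ be the law with characteristic function $e^{-s\gamma}$. By \eqref{eq:rep}, as in Theorem~3 of Allard et al.\ (2020), the spectral measure of $C$ given $R=r>0$ is
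\begin{equation}\label{eq:cond}
(4\pi r)^{-k/2}e^{-s}P_s(d\tau)\,d\omega,\qquad s=|\omega|^2/(4r).
\end{equation}
In both cases, $\sm(dx)\ge f(x)dx$ for a nonnegative, even, bounded, integrable $f$ with $\int f>0$. Then $P_s$ is the convolution of the compound Poisson law of intensity $sf$ with a law $P_s'$ whose characteristic function is at least $e^{-s\gamma}$. It follows that
\[
P'_s([-1,1])\ge\int\max(1-|\tau|,0)\,P'_s(d\tau)\ge\int\frac{1-\cos u}{\pi u^2}\,e^{-s\gamma(u)}du>0 .
\]
Keeping only the term with $j\ge1$ jumps, we obtain, for $s$ in a compact set $\mathcal I\subset(0,\infty)$,
\begin{equation}\label{eq:minor}
P_s(d\tau)\ge c_{j,\mathcal I}\,\inf_{|y|\le1}f^{*j}(\tau-y)\,d\tau .
\end{equation}

(i) Take $\ell=K/\varrho$. The function $f*f$ is continuous and positive at the origin. For a large even $j$, $f^{*j}$ is therefore bounded below by a positive constant on $[-1,\ell+1]$. Since $\varphi$ is not constant, some compact interval in $(0,\infty)$ has positive $\mu$-measure. For $r$ in that interval, \eqref{eq:minor} shows that \eqref{eq:cond} dominates a fixed positive multiple of Lebesgue measure on $[\ell,2\ell]^k\times[0,\ell]$. Now apply \eqref{eq:ingham}.

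(ii) Take $f(x)=|x|^{-a}1_{|x|\ge x_0}$, $j=1$ and $\ell=\max(K,x_0)/\varrho$. For $r\ge\ell^2$, consider the box
\[
[\sqrt r,2\sqrt r]^k\times[x_0+1,x_0+1+\ell].
\]
On it, $s\in[k/4,k]$, so \eqref{eq:cond} dominates $c\,r^{-k/2}\ell^{-a}$ times Lebesgue measure. The box contains at least $(\sqrt r/(2\ell))^k$ nonoverlapping cubes of side $\ell$. By \eqref{eq:ingham}, the integral of $Y$ against \eqref{eq:cond} is at least $c\,\ell^{1-a}|v|^2$. Since $\mu([\ell^2,\infty))\ge\ell^{-2a}$, we conclude that $v^\top\Sigma v\ge c\,\ell^{-3a}|v|^2$. \hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}\small
\item Allard, D., Benoit, L. and Obakrim, S. (2025). Modeling and simulating spatio-temporal, multivariate and nonstationary Gaussian random fields: a Gaussian mixtures perspective. Preprint hal-05034982.
\item Allard, D., Clarotto, L. and Emery, X. (2022). Fully nonseparable Gneiting covariance functions for multivariate space-time data. \emph{Spatial Statistics}, 52.
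\item Allard, D., Emery, X., Lacaux, C. and Lantu\'ejoul, C. (2020). Simulating space-time random fields with nonseparable Gneiting-type covariance functions. \emph{Statistics and Computing}, 30. Results are numbered as in arXiv:1912.02026.
\item Anderson, C. and Dahleh, M. D. (1996). Rapid computation of the discrete Fourier transform. \emph{SIAM Journal on Scientific Computing}, 17.
\item Bachoc, F. and Furrer, R. (2016). On the smallest eigenvalues of covariance matrices of multivariate spatial processes. \emph{Stat}, 5.
\item Bevilacqua, M., Emery, X. and Cuevas-Pacheco, F. (2025). Fast simulation of Gaussian random fields with flexible correlation models in Euclidean spaces. arXiv:2512.18884.
\item Bini, D. A. and Meini, B. (2009). The cyclic reduction algorithm: from Poisson equation to stochastic processes and beyond. \emph{Numerical Algorithms}, 51.
\item Devroye, L. (1986). \emph{Non-Uniform Random Variate Generation}. Springer.
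\item Dritschel, M. A. (2004). On factorization of trigonometric polynomials. \emph{Integral Equations and Operator Theory}, 49.
\item Elliott, F. W. and Majda, A. J. (1994). A wavelet Monte Carlo method for turbulent diffusion with many spatial scales. \emph{Journal of Computational Physics}, 113.
\item Feischl, M., Kuo, F. Y. and Sloan, I. H. (2018). Fast random field generation with $H$-matrices. \emph{Numerische Mathematik}, 140.
\item Frazier, M. and Jawerth, B. (1985). Decomposition of Besov spaces. \emph{Indiana University Mathematics Journal}, 34.
\item Gneiting, T. (2002). Nonseparable, stationary covariance functions for space-time data. \emph{Journal of the American Statistical Association}, 97.
\item G\"obel, A., Liu, J., Manurangsi, P. and Pappik, M. (2024). Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882.
\item Harbrecht, H., Herrmann, L., Kirchner, K. and Schwab, C. (2024). Multilevel approximation of Gaussian random fields: covariance compression, estimation, and spatial prediction. \emph{Advances in Computational Mathematics}, 50.
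\item Ingham, A. E. (1936). Some trigonometrical inequalities with applications to the theory of series. \emph{Mathematische Zeitschrift}, 41.
\item Kent, J. T., Mohammadzadeh, M. and Mosammam, A. M. (2011). The dimple in Gneiting's spatial-temporal covariance model. \emph{Biometrika}, 98.
\item Rodino, L. (1993). \emph{Linear Partial Differential Operators in Gevrey Spaces}. World Scientific.
\item Sch\"afer, F., Sullivan, T. J. and Owhadi, H. (2021). Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. \emph{Multiscale Modeling and Simulation}, 19.
\item Schweiger, F. (2022). Finite range decompositions of Gaussian fields with applications to level-set percolation. arXiv:2212.05756.
\item Stephenson, A., Allison, R. and Pyzer-Knapp, E. (2022). Provably reliable large-scale sampling from Gaussian processes. arXiv:2211.08036.
\item Wood, A. T. A. and Chan, G. (1994). Simulation of stationary Gaussian processes in $[0,1]^d$. \emph{Journal of Computational and Graphical Statistics}, 3.
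\item Zastavnyi, V. P. and Porcu, E. (2011). Characterization theorems for the Gneiting class of space-time covariances. \emph{Bernoulli}, 17.
\end{list}

\end{document}
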